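# Learning Monotone Preference Models with Unknown Utilities from About $N^{n/4}$ Smoothly Sampled Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decomposable models that sort alternatives into finitely many categories. Each of $n$ attributes takes $N$ unordered values and is encoded by an unknown local utility function, and the resulting grades are merged by an order-preserving aggregation function. For fixed $n\ge3$ and $\varepsilon>0$, we give a polynomial-time algorithm that finds a model of the prescribed type with error at most $\varepsilon$ from $O(N^{\lceil n/2\rceil/2}\log N)$ correct examples, provided that the sampling distribution has bounded density. This covers Sugeno integrals, Choquet integrals and all other monotone aggregation functions of real utilities. For finite chains, and for polynomials over finite distributive lattices, bounded density is needed only on each of two halves of the attributes. With two categories and labels that are wrong with probability at most $\eta$, the error is at most $\eta+\varepsilon$. Under a sparse learning parity with noise hypothesis, the exponent is optimal among noise-tolerant polynomial-time algorithms, and it becomes $n/2$ without monotonicity. Under the same hypothesis, and for densities bounded above and below, we determine this exponent for every two-valued aggregation function on a finite scale.

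*Keywords:* Preference learning; decomposable model; Sugeno integral; interpolation; sample complexity; weak degree.

## 1. Motivation

We are concerned with recovering a preference model from examples. Alternatives are the elements of $\mathbf X=X_1\times\cdots\times X_n$, where each $X_i$ is a set of $N$ values with no given order. They are assigned to categories in a finite ordered set $L$ by a function

$$U(\mathbf x)=A(\varphi_1(x_1),\dots,\varphi_n(x_n)). \tag{1}$$

The local utility functions $\varphi_i:X_i\to Y$ are unknown, and the aggregation function $A:Y^n\to L$ is order-preserving. This is the monotone decomposable model of conjoint measurement [15, 17]. Sorting by an additive utility, a Sugeno integral or a Choquet integral is a special case.

Couceiro, Maróti, Waldhauser and Zádori [8] treated the case where $A$ is a lattice polynomial. They described the version space, that is, the set of models consistent with the data, by means of an exponential-time search. When the attributes share one local utility function, they proved that deciding whether this set is nonempty is NP-complete for $n\ge4$. They also proposed to study Choquet integrals and to look for restrictions that avoid intractability. This leads to the question addressed here: under what conditions, and from how many examples, can a model (1) be found in polynomial time?

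Some answers follow from general methods. Data sets containing a constant fraction of $\mathbf X$ fall under approximation schemes for dense constraint satisfaction [14]. For finite $Y$, the function $U$ can be encoded by tensors of bounded rank, and polynomial-time tensor completion uses about $N^{n/2}$ entries [6, 13, 19]. The same exponent governs planted constraint satisfaction [12] and the refutation of parity constraints [16, 21]. Online prediction [7] applies to arbitrary data with exponent $\lceil n/2\rceil$, but does not return a model. None of these methods uses monotonicity. Sorting values by their average label does use it [20], but relies on uniform sampling and unbiased noise.

We show that about $N^{n/4}$ examples, the fourth root of the number of alternatives, suffice under every sampling distribution of bounded density (Theorem 3). The algorithm returns a model from any prescribed family containing the true one. For finite chains and for lattice polynomials, we only need bounded density on each of two complementary groups of attributes, and the dependence between the groups is unrestricted.

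The main idea is to round utilities *upwards on one group and downwards on the other*. Monotonicity then reduces the correctness of the rounded model to two statements, each about a single group. We also show that the exponent is optimal for noise-tolerant algorithms, under a hypothesis on noisy linear equations (Corollary 14). This follows from a classification of all two-valued aggregation functions on finite scales (Theorem 11) and from an extremal result on monotone functions (Theorem 12).

Section 2 fixes the terminology. The algorithm is developed in Sec. 3 and illustrated in Sec. 4. Section 5 contains the classification and the lower bounds, and Sec. 6 lists open questions.

Our setting differs from that of [8] in two respects. We assume something about the sampling, and, except in Corollary 9, we allow a small fraction of errors. All parameters other than $N$ are fixed, and the hidden constants are very large.

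## 2. Preliminaries

Let $n,N\ge2$ and $[n]=\{1,\dots,n\}$. We write $\mathbf x_I$ for the restriction of a tuple to $I\subseteq[n]$, and $\varphi(\mathbf x)$ for $(\varphi_1(x_1),\dots,\varphi_n(x_n))$. Elements of $Y$ are called *grades*. If $Y=L$ is a finite distributive lattice and $A$ is built from variables and constants by $\wedge$ and $\vee$, then (1) is a *pseudo-polynomial function* [8].

A *source* is the distribution of a random example $(\mathbf x,y)\in\mathbf X\times L$. The *error* of $h:\mathbf X\to L$ is $\operatorname{err}(h)=\Pr[h(\mathbf x)\ne y]$. The source *fits $U$ with noise $\eta$* if
$$\Pr[y\neq U(\mathbf x)\mid \mathbf x]\le\eta$$
almost surely. Here $0\le\eta<1/2$, and the actual probability of a wrong label may vary with $\mathbf x$. This is known as Massart noise, for which error $\eta+\varepsilon$ is a customary goal [10].

The source is *$K$-smooth on $I$*, where $K\ge 1$, if
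$$\Pr[\mathbf x_I=\mathbf a]\le K N^{-|I|}\quad\text{for all }\mathbf a .$$
It is *$K$-uniform* if $1/K\le N^n\Pr[\mathbf x=\mathbf a]\le K$ for all $\mathbf a\in\mathbf X$. A data set $f:C\to L$ with $C\subseteq\mathbf X$ defines a source by taking $\mathbf x$ uniform on $C$ and $y=f(\mathbf x)$.

**Approximate Interpolation Problem.** Let $\mathcal A$ be a family of aggregation functions. Given independent examples from a source that fits a model (1) with $A\in\mathcal A$, find such a model with small error.

We need the matrix Bernstein inequality. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 1 ([22, Theorem 1.6]).** *Let $Z_t$ be finitely many independent $N\times N$ random matrices with mean zero and $\|Z_t\|\le r$. Suppose that $\sum_t\mathbb E Z_tZ_t^{\top}$ and $\sum_t\mathbb E Z_t^{\top}Z_t$ have norm at most $\sigma^2$. Then*
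$$\Pr\Big[\big\|\textstyle\sum_t Z_t\big\|\ge\gamma\Big]\le 2N\exp\Big(-\dfrac{\gamma^2/2}{\sigma^2+r\gamma/3}\Big).$$

For real utilities, some assumption on the source is necessary even if running time is ignored.

**Example 2.** Let $X_i=[N]$ and $\varphi_i(v)=v$. Some level set $C$ of $x_1+\cdots+x_n$ has at least $N^{n-1}/n$ elements. It is an antichain, so every $f:C\to\{0,1\}$ extends to a monotone model. Reaching error below $1/4$ therefore takes $\Omega(N^{n-1})$ examples, although this source is $n$-smooth on every proper subset of $[n]$.

## 3. Approximate Interpolation under Smooth Sampling

Fix a splitting of $[n]$ into nonempty sets $S$ and $T$, and put $d=\max\{2,|S|,|T|\}$. For $n\ge3$, a balanced splitting gives $d=\lceil n/2\rceil$.

**Theorem 3.** *Fix $K\ge1$, $0<\varepsilon<1$, a finite ordered set $L$ with $|L|\ge 2$, and a family $\mathcal A$ of order-preserving functions $Y^n\to L$. Assume one of the following:*

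- *(a) $Y$ is a finite chain, and the source is $K$-smooth on $S$ and on $T$;*
- *(b) $Y$ is any chain, and the source is $K$-smooth on $[n]$;*
- *(c) $Y=L$ is a distributive lattice, $\mathcal A$ consists of lattice polynomials, and the source is $K$-smooth on $S$ and on $T$.*

*There is an algorithm that runs in time polynomial in $N$, uses $O(N^{d/2}\log N)$ examples, and has the following property. If the source fits a model (1) with $A\in\mathcal A$ with noise $\eta$, then with probability at least $0.9$ the algorithm returns a model $h$ with aggregation function in $\mathcal A$ and*
$$\operatorname{err}(h)\le \alpha\eta+\varepsilon .$$
*Here $\alpha=1$ if $L$ is the chain $\{0,1\}$. In general, $\alpha=2$ in cases (a) and (b), and $\alpha$ is the number of join-irreducible elements of $L$ in case (c).*

The proof has two steps. In Sec. 3.1 we show that on a suitable partition of the attribute values the utilities can be rounded to step functions. In Sec. 3.2 we compute such a partition from the examples.

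### 3.1. Rounding utilities on a given partition

A *grid* consists of a partition of each $X_i$ into *parts*. Products of parts are *cells*, and $c(\mathbf x)$ is the cell containing $\mathbf x$. Given an example $(\mathbf x,y)$, let $\mathbf x'$ be a fresh uniformly random element of $c(\mathbf x)$.

Let $\chi_i$ map $X_i$ into a finite set. The grid is *$\delta$-mixing for $\chi$ on $I$* if
$$\big|\mathbb E\,F(c(\mathbf x),y,\chi(\mathbf x)_I)-\mathbb E\,F(c(\mathbf x),y,\chi(\mathbf x')_I)\big|\le\delta \tag{2}$$
for every function $F$ with values in $[-1,1]$.

Suppose that $Y$ is a chain and that the source fits $U=A(\varphi_1,\dots,\varphi_n)$ with noise $\eta$. For each part $P$ of each $X_i$, choose a grade $\psi_i(P)$ and a set $P^*\subseteq P$ with $|P^*|\ge\theta|P|$, where $\theta>0$, so that
$$\varphi_i\ge\psi_i(P)\text{ on }P^*\ \text{ if }i\in S,\qquad \varphi_i\le\psi_i(P)\text{ on }P^*\ \text{ if }i\in T .$$
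Call $v\in P$ an *outlier* if $i\in S$ and $\varphi_i(v)>\psi_i(P)$, or if $i\in T$ and $\varphi_i(v)<\psi_i(P)$.

Regard $\psi_i$ as a function on $X_i$, and put $h=A(\psi_1,\dots,\psi_n)$. Let $\chi_i$ be the indicator of the union of the sets $P^*$. For $\mathbf x\in P_1\times\cdots\times P_n$ define
$$t_I(\mathbf x)=\prod_{i\in I}\frac{|P_i|}{|P_i^*|}\,\chi_i(x_i).$$

**Lemma 4.** *Suppose that the grid is $\delta$-mixing for $\chi$ on $S$ and on $T$. Let $G$ be a union of cells, and put*
$$e=\sum_{j\in T}\mathbb E\big[1_G\,t_S\,1_{x_j\text{ is an outlier}}\big]+\sum_{j\in S}\mathbb E\big[1_G\,t_T\,1_{x_j\text{ is an outlier}}\big].$$
*Then*
$$\operatorname{err}(h)\le2\eta+\Pr[\mathbf x\notin G]+e+4\delta\theta^{-n}.$$
*If $L=\{0,1\}$, then $2\eta$ can be replaced by $\eta$.*

**Proof.** The function $t_I$ is at most $\theta^{-n}$ and has average $1$ on each cell. Hence, for $I\in\{S,T\}$ and every event $H$ determined by $c(\mathbf x)$ and $y$, condition (2) gives
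$$\big|\mathbb E[1_Ht_I]-\Pr[H]\big|\le\delta\theta^{-n}. \tag{3}$$

Suppose that $t_S(\mathbf x)>0$ and that no $x_j$ with $j\in T$ is an outlier. Then $\varphi(\mathbf x)\ge\psi(\mathbf x)$ in all $n$ coordinates, so $U(\mathbf x)\ge h(\mathbf x)$. For such $\mathbf x$, the event $y\not\ge h(\mathbf x)$ forces $y\ne U(\mathbf x)$, and has conditional probability at most $\eta$. Let $e_1$ be the first sum in $e$. Applying (3) twice, we get
$$\begin{aligned}\Pr[\mathbf x\in G,\ y\not\ge h(\mathbf x)]&\le\mathbb E\big[1_G\,1_{y\not\ge h(\mathbf x)}\,t_S\big]+\delta\theta^{-n}\\&\le\eta\,\mathbb E[1_Gt_S]+e_1+\delta\theta^{-n}\\&\le\eta\Pr[\mathbf x\in G]+e_1+2\delta\theta^{-n}.\end{aligned}$$
The dual argument with $t_T$ bounds $\Pr[\mathbf x\in G,\ y\not\le h(\mathbf x)]$. Adding the two bounds proves the first claim.

If $L=\{0,1\}$, apply the first argument only to the cells of $G$ where $h=1$, and the second only to those where $h=0$. The two noise terms then add up to at most $\eta$. ∎

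### 3.2. Computing the partition

The next lemma clusters the rows of a matrix from a sample that may be far too small to meet all its columns. Estimating a Gram matrix for this purpose is familiar from spectral tensor completion [19].

**Lemma 5.** *Fix $K\ge1$ and $\delta,\zeta\in(0,1)$. Let $\pi$ be a distribution on $V\times W$, where $|V|=N\le N'=|W|$, with $\pi(v,w)\le K/(NN')$. From $O(\sqrt{NN'}\log N')$ samples one can compute, in time polynomial in $N'$, a partition of $V$ into a bounded number of parts such that the following holds with probability at least $1-\zeta$. For every refinement of this partition, and all $u:V\to[-1,1]$ and $g:W\to[-1,1]$,*
$$\big|\mathbb E_\pi[(u(v)-\bar u(v))\,g(w)]\big|\le\delta,$$
*where $\bar u$ is obtained by averaging $u$ over the parts of the refinement.*

**Proof.** Put $\gamma=\delta^2/4$ and $\lambda=\sqrt{N'/N}$. The matrix $M=\sqrt{NN'}\,\pi$ satisfies $\|M\|_F^2\le K$. Take two independent samples of size $m=\kappa\sqrt{NN'}$, where $\kappa$ is about $C\log N'$ for a large constant $C$. Let $M_1,M_2$ be their count matrices divided by $\kappa$. Both have mean $M$.

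Call a nonnegative matrix $B$ *tame* if its row sums are at most $2K\lambda$ and its column sums are at most $2K$. Then $\|B\|^2\le4K^2\lambda$, and every column $B_w$ has Euclidean norm at most $2K$. The matrix $M$ is tame. The expected row and column counts of a sample are at most $K\lambda\kappa$ and $K\kappa$, respectively. By the Chernoff bound, $M_2$ is therefore tame with probability at least $1-\zeta/3$ if $C$ is large.

For a fixed tame $B$, write $M_1B^\top=\sum_tZ_t$, where $Z_t=\kappa^{-1}\mathbf e_{v_t}B_{w_t}^\top$ and $\mathbf e_v$ is a standard basis vector. We have $\|Z_t\|\le2K/\kappa$ and
$$\Big\|\sum_t\mathbb EZ_tZ_t^\top\Big\|\le\frac{m}{\kappa^2}\frac{K\|B\|_F^2}{NN'},\qquad\Big\|\sum_t\mathbb EZ_t^\top Z_t\Big\|\le\frac{m}{\kappa^2}\frac{K\|B\|^2}{N'} .$$
Since $\|B\|_F^2\le N\|B\|^2$, both quantities are at most $4K^3/\kappa$. Centering the $Z_t$ does not increase them, and at most doubles the norm bound. For large $C$, Theorem 1 gives $\|(M_1-M)B^\top\|\le\gamma/2$ with probability at least $1-\zeta/3$. The same holds with $M_2$ in place of $M_1$. Apply this to the two terms of
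$$M_1M_2^\top-MM^\top=(M_1-M)M_2^\top+\big((M_2-M)M^\top\big)^\top,$$
conditioning on $M_2$ in the first. With probability at least $1-\zeta$, the symmetric part $\Gamma$ of $M_1M_2^\top$ satisfies $\|\Gamma-MM^\top\|\le\gamma$. Assume this from now on.

Take orthogonal eigenvectors $\xi$ for the $\min\{N,\lfloor K/\gamma\rfloor\}$ largest eigenvalues of $\Gamma$, scaled so that $\|\xi\|_2^2=N$. The remaining eigenvalues are at most $2\gamma$, because $MM^\top$ has trace at most $K$. For a small constant $\tau$, form $\tilde\xi$ by replacing entries of absolute value above $1/\tau$ with $0$ and rounding the others to multiples of $\tau$. Then $\|\xi-\tilde\xi\|_1\le2\tau N$, a bound that leaves room for numerical error. Partition $V$ according to the values of all the $\tilde\xi$.

The vector $u'=u-\bar u$ is orthogonal to each $\tilde\xi$, and satisfies $\|u'\|_\infty\le2$ and $\|u'\|_2^2\le N$. Thus $|\langle u',\xi\rangle|\le4\tau N$, and
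$$\|M^\top u'\|_2^2\le3\gamma N+(K+\gamma)\frac K\gamma\,16\tau^2N\le\delta^2N$$
if $\tau$ is small enough. The expectation in the statement equals $u'^\top Mg/\sqrt{NN'}$, so the Cauchy–Schwarz inequality finishes the proof. ∎

Let $\mathcal I$ be a family of subsets of $[n]$ of size at most $d$, on each of which the source is $K$-smooth. We apply Lemma 5 repeatedly. Below, $c_r$ denotes the cell map of the grid $\mathcal P^r$.

**Algorithm 1.** Refining the grid, with parameters $\delta_0$ and $R$.

1. Let $\mathcal P^0$ be the grid with a single cell.
2. For $r=0,\dots,R-1$:
   - For all $I\in\mathcal I$ and $i\in I$, apply Lemma 5, with accuracy $\delta_0$ and fresh examples, to $v=x_i$ and $w=(c_r(\mathbf x),y,\mathbf x_{I\setminus\{i\}})$.
   - Let $\mathcal P^{r+1}$ be the coarsest grid refining $\mathcal P^r$ and all these partitions.

If $|I|<d$, we append $d-|I|$ independent uniform elements of $[N]$ to $w$. By induction the number of cells is bounded, so $N'=\Theta(N^{d-1})$ and Lemma 5 applies with a bounded value in place of $K$. The algorithm thus uses $O(N^{d/2}\log N)$ examples and polynomial time. Its analysis is an energy increment argument, as in strong regularity lemmas [2].

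**Lemma 6.** *Fix $k$ and $\delta>0$. For suitable constants $\delta_0$ and $R$, the following hold with probability at least $0.95$.*

- *(i) For any maps $\chi_i$ into a $k$-element set, some $\mathcal P^r$ is $\delta$-mixing for $\chi$ on every $I\in\mathcal I$.*
- *(ii) If the source is $K$-smooth on $[n]$, then one index $r$ works for all such $\chi$.*

**Proof.** Take $R=\lceil(n+K)/\delta_0^2\rceil$, and choose $\zeta$ so that all applications of Lemma 5 succeed with probability at least $0.95$. Write $\langle\cdot\rangle_r$ for averaging over the parts or cells of $\mathcal P^r$. In this proof, $L^2$ norms refer to uniform probability measures.

Let $g=g(c_r(\mathbf x),y)$ and $u_i=u_i(x_i)$ take values in $[-1,1]$. Replacing the factors one at a time, Lemma 5 gives, for $r<R$,
$$\Big|\mathbb E\Big[g\prod_{i\in I}u_i\Big]-\mathbb E\Big[g\prod_{i\in I}\langle u_i\rangle_{r+1}\Big]\Big|\le n\delta_0. \tag{4}$$
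A function $F$ in (2) is a sum of at most $k^n$ products $g\prod_{i\in I}u_i$ with $u_i=1_{\chi_i=a_i}$. When $\mathbf x$ is replaced by $\mathbf x'$, such a product has expectation $\mathbb E[g\prod_{i\in I}\langle u_i\rangle_r]$. It therefore suffices to find $r$ for which changing $r+1$ to $r$ in (4) costs $O(\delta_0)$.

For (i), the quantity $\sum_{i,a}\|\langle1_{\chi_i=a}\rangle_r\|_2^2$ lies in $[0,n]$. Its increment from $r$ to $r+1$ is
$$\sum_{i,a}\|\langle1_{\chi_i=a}\rangle_{r+1}-\langle1_{\chi_i=a}\rangle_r\|_2^2,$$
which is at most $\delta_0^2$ for some $r<R$. Each $x_i$ with $i\in I$ has density at most $K$, so the change costs at most $nK\delta_0$.

For (ii), put $\rho_b(\mathbf a)=N^n\Pr[\mathbf x=\mathbf a,\,y=b]$. The quantity $\sum_b\|\langle\rho_b\rangle_r\|_2^2$ lies in $[0,K]$. Hence $\sum_b\|\langle\rho_b\rangle_{r+1}-\langle\rho_b\rangle_r\|_2^2\le\delta_0^2$ for some $r<R$. The second expectation in (4) is the uniform average of
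$$\sum_b\langle\rho_b\rangle_{r+1}\;g(c_r,b)\prod_{i\in I}\langle u_i\rangle_{r+1}.$$
Replacing $\langle\rho_b\rangle_{r+1}$ by $\langle\rho_b\rangle_r$ changes this average by at most $\sqrt{|L|}\,\delta_0$, and turns it into $\mathbb E[g\prod_{i\in I}\langle u_i\rangle_r]$. ∎

### 3.3. Proof of the theorem and consequences

It remains to control outliers. On a finite scale we do this by separating frequent grades from very infrequent ones. A grade is *$\theta$-frequent* in a part $P\subseteq X_i$ if $\varphi_i$ takes it on at least $\theta|P|$ elements of $P$. An element of $P$ is *$\theta$-rare* if its grade is not $\theta$-frequent in $P$.

**Lemma 7.** *Let $|Y|=k$ and $\theta_1>\cdots>\theta_{s+1}>0$, and let the source be $K$-smooth on each single attribute. For every grid there are $j\le s$ and a union of cells $G$ such that*
$$\Pr[\mathbf x\notin G]\le nk/s,\qquad\sum_{i}\Pr[\mathbf x\in G,\ x_i\text{ is }\theta_j\text{-rare}]\le nkK\theta_{j+1}.$$

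**Proof.** Call a part *$j$-bad* if some grade has relative frequency in $[\theta_{j+1},\theta_j)$ in it. Each part is $j$-bad for at most $k$ indices $j$. So for some $j$, the cells having a $j$-bad factor have total probability at most $nk/s$. Let $G$ be the union of the other cells. In a part that is not $j$-bad, the $\theta_j$-rare elements form a fraction less than $k\theta_{j+1}$. Smoothness gives the second bound. ∎

**Proof of Theorem 3.** Put $\varepsilon'=\varepsilon/(4|L|)$, and run Algorithm 1 with $\mathcal I=\{S,T\}$. We first show that some model with the same function $A$, and with utilities constant on the parts of $\mathcal P^R$, has error at most $\alpha\eta+3\varepsilon/4$.

*Case (a).* Let $k=|Y|$, and set
$$s=\lceil nk/\varepsilon'\rceil,\qquad\theta_1=1/k,\qquad\theta_{j+1}=\frac{\varepsilon'\theta_j^n}{nkK},\qquad\delta=\frac{\varepsilon'\theta_s^n}{4}.$$
By Lemma 6(i), some $\mathcal P^r$ is $\delta$-mixing for $\varphi$. Take $j$ and $G$ from Lemma 7 for this grid, and put $\theta=\theta_j$. Every part has a $\theta$-frequent grade, since $\theta\le1/k$.

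For $i\in S$, let $\psi_i(P)$ be the largest $\theta$-frequent grade in $P$, and let $P^*=\{v\in P:\varphi_i(v)\ge\psi_i(P)\}$. For $i\in T$, proceed dually. The maps $\chi_i$ are determined by the part and the grade, so the grid is $\delta$-mixing for $\chi$. All outliers are $\theta$-rare, whence $e\le\theta^{-n}nkK\theta_{j+1}=\varepsilon'$. Lemma 4 gives error at most $\alpha\eta+3\varepsilon'$.

*Case (c).* Use the same parameters, grid and set $G$. Let $\psi_i(P)$ be the join of the $\theta$-frequent grades if $i\in S$, and their meet if $i\in T$.

For each join-irreducible $\omega\in L$, the map $a\mapsto1_{a\ge\omega}$ is a lattice homomorphism onto $\{0,1\}$. It turns $U$ into a monotone model over $\{0,1\}$, and the image of $\psi_i(P)$ is the largest or smallest image of a frequent grade. The argument of case (a) shows that the images of $h(\mathbf x)$ and $y$ differ with probability at most $\eta+3\varepsilon'$. These homomorphisms separate the elements of $L$, so we conclude by summing over $\omega$.

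*Case (b).* Set $\theta=\varepsilon'/(nK)$ and $\delta=\varepsilon'\theta^n/4$, and take the grid of Lemma 6(ii) with $k=2$. For $i\in S$, let $P^*$ consist of $\lceil\theta|P|\rceil$ elements of $P$ with the highest grades, and let $\psi_i(P)$ be the lowest of these grades. For $i\in T$, proceed dually. Fewer than $\theta|P|$ elements of each part are outliers. Take $G=\mathbf X$. Under the uniform distribution each term of $e$ is at most $\theta$, so $e\le nK\theta=\varepsilon'$. Lemma 4 again gives error at most $\alpha\eta+3\varepsilon'$.

Finally, $\mathcal P^R$ has a bounded number of cells. The functions from cells to $L$ of the form $A'(\psi_1,\dots,\psi_n)$ with $A'\in\mathcal A$ therefore make up a bounded list. This list depends only on $\mathcal A$ and on the numbers of parts, so it can be built into the algorithm. Return the member with the fewest errors on a fresh sample of constant size. By Hoeffding's inequality, its error is within $\varepsilon/4$ of the best with probability at least $0.95$. ∎

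Returning to the problem of [8], we obtain an approximate description of the aggregation functions that occur in the version space.

**Corollary 8.** *Fix a finite distributive lattice $L$, together with $n,K,\varepsilon$. Let $f:C\to L$ be a data set whose source is $K$-smooth on $S$ and on $T$. In randomized polynomial time one can compute a list of pseudo-polynomial functions, each agreeing with $f$ on at least $(1-\varepsilon)|C|$ points. With probability at least $0.9$, every polynomial $p$ that occurs in an exact interpolant of $f$ also occurs in a member of the list.*

**Proof.** For each of the finitely many $p$, run the algorithm of Theorem 3(c) a sufficiently large constant number of times with $\mathcal A=\{p\}$. Keep the outputs that have the required agreement with $f$. ∎

If no grade is rare and the density is also bounded below, the model can be recovered exactly.

**Corollary 9.** *In case (a) or (c) of Theorem 3, suppose that $\eta=0$ and that the source is $K$-uniform. Suppose also that each grade in the range of each $\varphi_i$ is taken by at least $\beta N$ values, where $\beta>0$ is fixed. Then $U$ can be computed exactly, with probability at least $0.8$, in polynomial time from $O(N^{d/2}\log N)$ examples.*

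**Proof.** Measure the distance between functions by the fraction of points where they differ. Theorem 3 gives a function $h$ that is constant on the cells of a bounded grid and is within a small distance $\varepsilon$ of $U$.

Fix $i$, and let $U_v,h_v$ be the slices obtained by setting $x_i=v$. Distinct slices of $U$ are at distance at least $\Delta=\beta^{n-1}$. Averaging over the values with the same grade as $v$, we find a slice of $h$ within $\varepsilon/\beta$ of $U_v$.

Draw $O(N\log N)$ fresh examples. For each $v$, select the slice $\tilde h_v$ of $h$ with the fewest errors on the examples with $x_i=v$. There are boundedly many slices of $h$. By Hoeffding's inequality and a union bound, all the conditional error rates, for all $i$ and $v$, are estimated within $\varepsilon$ with probability at least $0.95$. The conditional densities lie in $[K^{-2},K^2]$. Hence $\tilde h_v$ is within $K^2(K^2\varepsilon/\beta+2\varepsilon)$ of $U_v$, which is less than $\Delta/4$ for small $\varepsilon$.

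Thus $U_v=U_{v'}$ exactly when $\tilde h_v$ and $\tilde h_{v'}$ are at distance less than $\Delta/2$. This determines the classes of values with equal slices. The function $U$ is constant on each product of classes. Each product has probability at least $\beta^n/K$, so a constant number of further examples reveals all the values of $U$ with probability at least $0.95$. ∎

**Remark 10.** For finite $Y$, the list in the proof of Theorem 3 is found by exhaustive search. For Choquet integrals of real utilities with category thresholds, it can be found by deciding finitely many systems of polynomial inequalities. Note also that our rounding treats $S$ and $T$ differently. It therefore need not preserve the condition $\varphi_1=\cdots=\varphi_n$ that defines quasi-polynomial functions.

## 4. An Example

Suppose that a committee has one member from each of four departments. Each person has a hidden seniority in $Y=\{1,2,3,4\}$, and each seniority is held by a quarter of each department. We observe uniformly random committees whose members have four different seniorities. A committee is approved if its seniorities form an even permutation. The permutations form an antichain, so this rule extends to an order-preserving $A:Y^4\to\{0,1\}$. The source is $4/3$-smooth on $S=\{1,2\}$ and on $T=\{3,4\}$.

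The label is independent of any two attributes, because exchanging the other two grades reverses it. Consequently, no sum of functions of two attributes has the correct sign on all observed committees. With $n$ departments, the same holds for sums of functions of $n-2$ attributes. Thus Theorem 3 cannot be obtained by representing monotone functions as signs of polynomials of degree about $n/2$.

Algorithm 1 succeeds because it also examines which alternatives occur. In its first round, with $v=x_1$ and $w=(y,x_2)$, we have
$$\pi(v,w)=\frac{2}{3N^2}\,1_{\varphi_1(x_1)\ne\varphi_2(x_2)} .$$
The nonzero eigenvalues of $MM^\top$ are $1,\frac19,\frac19,\frac19$, and their eigenvectors span exactly the functions of $\varphi_1$. So the seniority classes are visible from $O(N\log N)$ examples.

In general, however, the parts need not separate the grades. Let $A$ be the Boolean polynomial "at least three of four", on which the NP-completeness proof of [8] is based. Let $x_1,x_2$ be independent and uniform, with $x_3=x_1$ and $x_4=x_2$. Let $\varphi_1,\varphi_2$ equal $1$ on half of the values, and put $\varphi_3=1-\varphi_1$ and $\varphi_4=1-\varphi_2$. All labels are $0$, and the grid with one cell is $0$-mixing on $S$ and on $T$. Choosing a representative value of each attribute independently at random gives the wrong label with probability $5/16$. Lemma 4 instead selects $A(1,1,0,0)=0$.

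## 5. Sample Complexity of Approximate Interpolation

In this section $L=\{0,1\}$. Our lower bounds apply to algorithms that may return any predictor that can be evaluated in polynomial time. They rest on the following assumption.

Fix a prime $q$, a nonempty set $\Lambda\subseteq\mathbb F_q^n$ and $\nu\in(0,1)$. Choose uniformly random maps $s_1,\dots,s_n:[N]\to\mathbb F_q$. A *noisy equation* is a triple $(\mathbf c,\mathbf x,z)$, where $\mathbf c\in\Lambda$ and $\mathbf x\in[N]^n$ are uniform. The value $z$ equals $\sum_ic_is_i(x_i)$ with probability $1-\nu$, and is uniform otherwise.

**Sparse LPN Hypothesis.** If every vector in $\Lambda$ has at least $w\ge3$ nonzero entries and $\gamma>0$, then no polynomial-time algorithm distinguishes, with constant advantage, $O(N^{w/2-\gamma})$ noisy equations from triples in which $z$ is always uniform.

For $q=2$ and $|\Lambda|=1$, this is the usual assumption on noisy XOR equations, also called sparse learning parity with noise, which goes back to [1, 11]. See [9] for versions over larger fields. Our formulation also allows equations of different lengths to be mixed.

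Let $Y$ be finite, let $A:Y^n\to\{0,1\}$ be arbitrary, and put $\tilde A=2A-1$. A real function on a nonempty box $B=B_1\times\cdots\times B_n\subseteq Y^n$ has *degree at most $t$* if it is a sum of functions of at most $t$ variables each. Following [5], the *weak degree* of $A$ on $B$ is the least degree of a function $g$ on $B$ such that $g\tilde A\ge0$ and $g$ is not identically zero. Let $w(A)$ be the largest weak degree of $A$ on any box.

**Theorem 11.** *Fix $A:Y^n\to\{0,1\}$ with $Y$ finite, and let $w=w(A)$.*

- *(i) Fix $K$ and $\varepsilon$. From $O(N^{\max\{2,w\}/2}\log N)$ examples of a $K$-uniform source that fits some $A(\varphi_1,\dots,\varphi_n)$ with noise $\eta$, a polynomial-time algorithm finds a predictor with error at most $\eta+\varepsilon$, with probability at least $0.9$.*
- *(ii) Assume the Sparse LPN Hypothesis, and let $w\ge3$. There is $\eta<1/2$ such that, for all $\gamma,\varepsilon>0$, no polynomial-time algorithm reaches error $1/2-\varepsilon$ with probability $0.9$ from $N^{w/2-\gamma}$ examples of every such source, even if $\mathbf x$ is uniform.*

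**Proof.** (i) For each box $B$ fix a function $g_B$ of degree at most $w$ with $g_B\tilde A\ge0$ on $B$ and $\max_B|g_B|=1$. Extend its summands by zero to obtain a function on $Y^n$. There are finitely many boxes, so all summands are bounded by a constant.

Run Algorithm 1 with all sets of size $\max\{2,w\}$. Take a grid that is $\delta$-mixing for $\varphi$, and take $j$ and $G$ from Lemma 7. The parameters are chosen at the end.

For a cell $c\subseteq G$, let $B(c)$ be the product of the sets of $\theta_j$-frequent grades. Put $g_c=g_{B(c)}\circ\varphi$, and let $\bar g_c$ be its uniform average on $c$. With $b=2y-1$, define
$$\pi_c=\Pr[\mathbf x\in c],\qquad\beta_c=\mathbb E[1_c\,b],\qquad m_c=\mathbb E[1_c|g_c|].$$
Since $|g_c|=1$ on a fraction at least $\theta_j^n$ of $c$, we have $m_c\ge\theta_j^n\pi_c/K^2$. Put
$$e_c=\big|\mathbb E[1_cbg_c]-\beta_c\bar g_c\big|+\big|\mathbb E[1_cg_c]-\pi_c\bar g_c\big|+2\,\mathbb E\big[1_c|g_c|1_{\varphi(\mathbf x)\notin B(c)}\big].$$
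Apply (2) to the summands of the $g_c$, with a suitable sign on each cell, and use Lemma 7 for the last term. This gives $\sum_ce_c\le C(\delta+\theta_{j+1})$, where $C$ depends only on $A$ and $K$.

If $\varphi(\mathbf x)\in B(c)$, then $\mathbb E[b\mid\mathbf x]\,g_c(\mathbf x)\ge(1-2\eta)|g_c(\mathbf x)|$. Also $|\mathbb E[1_cg_c]|\le m_c$ and $|\beta_c|\le\pi_c$. Together these yield
$$(1-2\eta)m_c\le\frac{|\beta_c|}{\pi_c}\,m_c+e_c,$$
and hence $|\beta_c|\ge(1-2\eta)\pi_c-K^2\theta_j^{-n}e_c$. Predicting the more likely label in $c$ contributes $(\pi_c-|\beta_c|)/2$ to the error. With $k=|Y|$, the total error is thus at most
$$\eta+nk/s+CK^2\theta_j^{-n}(\delta+\theta_{j+1}).$$
Choose $s$, then a rapidly decreasing sequence starting at $\theta_1=1/k$, and then $\delta$, so that this is at most $\eta+\varepsilon/2$ for every $j\le s$. A fresh sample selects a nearly best function on the cells of the last grid.

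(ii) Take a box $B$ on which the weak degree is $w$. The space $\{g\tilde A:\deg g<w\}$ meets the nonnegative orthant only at $0$. By Stiemke's theorem of the alternative, it is orthogonal to a strictly positive vector. So there is a function $\Psi_0$ on $B$ that has the strict sign of $\tilde A$ everywhere and is orthogonal to all functions of degree less than $w$.

Choose a prime $q\ge|Y|$ and surjections $\sigma_i:\mathbb F_q\to B_i$. Spread each value of $\Psi_0$ evenly over its fibre under $\sigma$, and rescale to obtain $\Psi:\mathbb F_q^n\to[-1,1]$. This function is still orthogonal to all functions of degree less than $w$. Therefore
$$\Psi(\mathbf a)=\sum_{\mathbf c\in\Lambda}\hat\Psi(\mathbf c)\,\omega^{\mathbf c\cdot\mathbf a},$$
where $\omega$ is a primitive complex $q$th root of unity and $\Lambda$ is the set of vectors with at least $w$ nonzero entries.

Take $\nu=1/2$. Turn a triple $(\mathbf c,\mathbf x,z)$ into an example by drawing $b=2y-1$ with mean $\operatorname{Re}(\hat\Psi(\mathbf c)\omega^z)$. For noisy equations,
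$$\mathbb E[b\mid\mathbf x,s]=\frac{\Psi(s(\mathbf x))}{2|\Lambda|}. \tag{5}$$
The source thus fits $A(\sigma_1\circ s_1,\dots,\sigma_n\circ s_n)$ with a noise $\eta<1/2$ that does not depend on $N$. If $z$ is always uniform, the labels are fair coins. Running the supposed algorithm and testing its output on $O(\varepsilon^{-2})$ further examples would distinguish the two cases. ∎

Next we determine how large $w(A)$ can be for monotone $A$.

**Theorem 12.** *Let $n\ge3$. The maximum of $w(A)$ over all finite chains $Y$ and all order-preserving $A:Y^n\to\{0,1\}$ is $\lceil n/2\rceil$.*

**Proof.** Take a balanced splitting and a box. Let $\mathbf a$ be the point of the box that is maximal on $S$ and minimal on $T$. If $A(\mathbf a)=1$, use $g(\mathbf y)=1_{\mathbf y_S=\mathbf a_S}$. Otherwise use $g(\mathbf y)=-1_{\mathbf y_T=\mathbf a_T}$. This proves the upper bound.

For the lower bound we may assume $n=2t+1$, since for even $n$ we can add a dummy variable. Let $Y=\{-H,\dots,H\}$ with $H$ large. Let $\mathcal V$ be the space of functions of degree at most $t$ on $Y^n$, and put
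$$Z=\Big\{\mathbf y\in Y^n:0\le\sum_iy_i\le t\Big\}.$$

*Step 1: a function $g\in\mathcal V$ that vanishes on $Z$ is zero.* If $\sum_iy_i>t$, then at least $t+1$ coordinates of $\mathbf y$ exceed $-H$. The iterated backward difference of $g$ in $t+1$ such coordinates is zero. This expresses $g(\mathbf y)$ through values at points whose sums are smaller and still nonnegative. By induction, $g$ vanishes at all points with nonnegative sum. Points with negative sum are then treated in the same way, using forward differences.

*Step 2: each point of $Z$ lies in many short linear relations.* Let $\mathbf y\in Z$, and number the coordinates so that $y_1\ge\cdots\ge y_n$. The bounds on the sum give $|y_{t+1}|\le t(H+1)/(t+1)$. Hence, for integers $1\le s\le(H-t)/(2t+2)$, the coordinates $1,\dots,t+1$ can be lowered by $2s$, and the coordinates $t+1,\dots,n$ can be raised by $2s$, without leaving $Y$.

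Consider the graph on $[n]$ formed by the edges $\{i,n+1-i\}$ for $i<t$ and the triangle on $\{t,t+1,t+2\}$. For an edge $\{i,j\}$ with $i<j$, let $\tau_{ij}$ be the shift that lowers coordinate $i$ by $s$ and raises coordinate $j$ by $s$. No $t$ vertices cover all the edges. So the operator $\prod_{\{i,j\}}(1-\tau_{ij})$ annihilates every function of at most $t$ variables.

Expand this product at $\mathbf y$. For all $g\in\mathcal V$, it expresses $g(\mathbf y)$ as a fixed linear combination of the values of $g$ on a set $C(\mathbf y,s)$ of fewer than $2^{t+2}$ points $\mathbf y+s\mathbf z$. Every shift increases $\sum_i i\,y_i$, so $\mathbf z\ne0$, and in fact $\|\mathbf z\|_\infty\in\{1,2\}$. All these points lie in $Z$ and have the same sum as $\mathbf y$.

If $C(\mathbf y,s)$ and $C(\mathbf y,s')$ are within $\ell_\infty$-distance $2t$, then $|as-a's'|\le2t$ for some $a,a'\in\{1,2\}$. For a given $s$, this happens for boundedly many $s'$. We can therefore select $\Omega(H)$ of the sets $C(\mathbf y,s)$ at mutual distances greater than $2t$.

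*Step 3: a random antichain.* Mark the points of $Z$ independently with probability $1/2$. Let $W$ consist of the marked points that are comparable to no other marked point. Then $W$ is an antichain.

Comparable points of $Z$ are within distance $t$, and each $C(\mathbf y,s)$ is an antichain. So $C(\mathbf y,s)\subseteq W$ whenever its points are marked and all other points within distance $t$ of it are unmarked. This has probability at least some $p>0$ depending only on $t$, and these events are independent for the selected values of $s$. For large $H$ we have $(2H+1)^n(1-p)^{\Omega(H)}<1$. Hence we can fix $W$ so that every $\mathbf y\in Z$ has some $C(\mathbf y,s)\subseteq W$.

*Step 4: the function $A$.* By Steps 1–3, no nonzero member of $\mathcal V$ vanishes on $W$. Moreover, for each $\mathbf y\in W$, Steps 2 and 3 give a function that is supported on $W$, orthogonal to $\mathcal V$, and nonzero at $\mathbf y$. A generic linear combination $\Psi$ of these functions is nonzero at every point of $W$.

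Let $A(\mathbf y)=1$ exactly when $\mathbf y\ge\mathbf a$ for some $\mathbf a\in W$ with $\Psi(\mathbf a)>0$. This function is order-preserving. Since $W$ is an antichain, $\tilde A$ is the sign of $\Psi$ on $W$. If $g\in\mathcal V$ and $g\tilde A\ge0$, then $0=\sum_{\mathbf a\in W}\Psi(\mathbf a)g(\mathbf a)$ is a sum of nonnegative terms. So $g$ vanishes on $W$, and $g=0$. Thus $w(A)\ge t+1$. ∎

For lattice polynomials there is a direct lower bound, which needs only the usual XOR assumption and an arbitrarily small noise rate. It uses the standard encoding of a bit by itself and its complement. For even $n$, it matches the exponent of Theorem 3(c).

**Proposition 13.** *Let $n\ge6$, $w=\lfloor n/2\rfloor$, $0<\eta<1/2$ and $\gamma,\varepsilon>0$. Assume the Sparse LPN Hypothesis for $q=2$ and $|\Lambda|=1$. In the setting of Theorem 3(c), with $L=\{0,1\}$, all lattice polynomials, $K=1$ and a balanced splitting, no polynomial-time algorithm reaches error $1/2-\varepsilon$ with probability $0.9$ from $N^{w/2-\gamma}$ examples.*

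**Proof.** Take noisy equations for $s_1(x_1)+\cdots+s_w(x_w)$ with $\nu=2\eta$. Use $z$ as the label of the alternative $(x_1,\dots,x_w,x_1,\dots,x_w)$, adding an independent uniform attribute if $n$ is odd. The source is $1$-smooth on $[w]$ and on its complement. It fits, with noise $\eta$, the pseudo-polynomial function given by $\varphi_i=s_i$, $\varphi_{w+i}=1-s_i$ and
$$p(\mathbf y)=\bigvee_{J\subseteq[w],\ |J|\text{ odd}}\Big(\bigwedge_{i\in J}y_i\wedge\bigwedge_{i\in[w]\setminus J}y_{w+i}\Big).$$
We conclude as in Theorem 11(ii). ∎

The parity function has $w(A)=n$, since $\tilde A$ is orthogonal to all functions of lower degree. Theorems 11 and 12 therefore combine as follows.

**Corollary 14.** *Let $n\ge5$ and assume the Sparse LPN Hypothesis. Consider two categories, finite scales and uniformly sampled alternatives. For a class of aggregation functions, let $a$ be least such that, for every fixed $A$ in the class, $\eta<1/2$ and $\varepsilon>0$, error $\eta+\varepsilon$ can be reached in polynomial time from $N^{a+o(1)}$ examples. Then $a=\lceil n/2\rceil/2$ for order-preserving functions on chains, whereas $a=n/2$ for arbitrary functions.*

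For $n\le4$, the exponent for order-preserving functions is $1$ without any hypothesis. The upper bound is Theorem 3, and the model $U(\mathbf x)=\varphi_1(x_1)$ already needs $\Omega(N)$ examples.

The instances behind Corollary 14 are also unconditionally hard for low-degree statistics, in the sense of [18].

**Proposition 15.** *Let $\mathbb P$ be the law of $m$ examples given by (5), with $s$ random and $w\ge3$. Let $\mathbb Q$ be the law with uniform alternatives and fair labels. Let $D$ be a sum of functions of at most $\ell$ examples each. If $m\ell^{w/2-1}=o(N^{w/2})$, then*
$$|\mathbb E_{\mathbb P}D-\mathbb E_{\mathbb Q}D|^2\le o(1)\operatorname{Var}_{\mathbb Q}D .$$

**Proof.** Put $\Phi=\Psi/(2|\Lambda|)$. The likelihood ratio is the sum over $J\subseteq[m]$ of $R_J=\mathbb E_s\prod_{t\in J}b_t\Phi(s(\mathbf x_t))$. Under $\mathbb Q$ these terms are mutually orthogonal, and those with $|J|>\ell$ are orthogonal to $D$. By Cauchy–Schwarz, it suffices to show that $\sum_{1\le|J|\le\ell}\|R_J\|_2^2=o(1)$.

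For an independent copy $s'$ of $s$, we have $\|R_J\|_2^2=\mathbb E\rho^{|J|}$, where
$$\rho=\mathbb E_{\mathbf x}\,\Phi(s(\mathbf x))\Phi(s'(\mathbf x))=\sum_{\mathbf c,\mathbf c'\in\Lambda}\hat\Phi(\mathbf c)\hat\Phi(\mathbf c')\prod_{i=1}^n\frac1N\sum_{v}\omega^{c_is_i(v)+c_i's_i'(v)} .$$
The $n$ factors are independent and bounded by $1$. A factor with $c_i\ne0$ is an average of independent bounded variables of mean zero, so its $L^j$ norm is $O(\sqrt{j/N})$. There are at least $w$ such factors, whence $\|\rho\|_j\le C(j/N)^{w/2}$. Using $\binom mj\le(em/j)^j$, the required sum is at most $\sum_{j=1}^\ell\big(eCm\ell^{w/2-1}N^{-w/2}\big)^j=o(1)$. ∎

**Remark 16.** It was suggested in [8] that $k$-maxitive and $k$-additive integrals might be easier to handle. Theorem 11(i) confirms this for prediction from $K$-uniform sources. A thresholded $k$-additive Choquet integral on a finite scale is the sign of a function of degree at most $k$. A Boolean $k$-maxitive Sugeno integral is a join of terms of length at most $k$. On any box it either vanishes or has a nonzero term, which can serve as $g$. In both cases $w(A)\le k$, so the exponent is at most $\max\{2,k\}/2$ for every $n$.

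## 6. Concluding Remarks and Future Work

We have shown that, for a fixed number of attributes and under smooth sampling, monotone decomposable models can be fitted to any constant accuracy in polynomial time from about $N^{n/4}$ examples. Apart from a final search of bounded size, the algorithm does not depend on the aggregation function. Under the Sparse LPN Hypothesis, its exponent is optimal for noise-tolerant learning.

Three questions remain open. First, our lower bounds use noisy labels. In Proposition 13 one may replace parity by any predicate, so local pseudorandom generators [3, 4] give conditional lower bounds for correct labels too. We do not know the exact exponent in that case.

Second, Example 2 shows that smoothness cannot be dropped for real utilities. It leaves open the exponent for a fixed finite chain under arbitrary sampling.

Third, the number of parts in Algorithm 1 is bounded only by a tower function of the fixed parameters. A polynomial dependence on $1/\varepsilon$ and $K$ would be a first step towards practical use.

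## References

[1] M. Alekhnovich, More on average case vs approximation complexity, *Proc. FOCS* (2003).

[2] N. Alon, E. Fischer, M. Krivelevich and M. Szegedy, Efficient testing of large graphs, *Combinatorica* 20 (2000) 451–476.

[3] B. Applebaum and S. Lovett, Algebraic attacks against random local functions and their countermeasures, *Proc. STOC* (2016).

[4] B. Applebaum and P. Raykov, Fast pseudorandom functions based on expander graphs, *Proc. TCC* (2016).

[5] J. Aspnes, R. Beigel, M. Furst and S. Rudich, The expressive power of voting polynomials, *Combinatorica* 14 (1994) 135–148.

[6] B. Barak and A. Moitra, Noisy tensor completion via the sum-of-squares hierarchy, *Proc. COLT* (2016).

[7] P. Christiano, Online local learning via semidefinite programming, *Proc. STOC* (2014).

[8] M. Couceiro, M. Maróti, T. Waldhauser and L. Zádori, Computing version spaces in the qualitative approach to multicriteria decision aid, *Internat. J. Found. Comput. Sci.* 30 (2019).

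[9] Q. Dao, Y. Ishai, A. Jain and H. Lin, Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN, *Proc. CRYPTO* (2023).

[10] I. Diakonikolas, T. Gouleakis and C. Tzamos, Distribution-independent PAC learning of halfspaces with Massart noise, *Proc. NeurIPS* (2019).

[11] U. Feige, Relations between average case complexity and approximation complexity, *Proc. STOC* (2002).

[12] V. Feldman, W. Perkins and S. Vempala, On the complexity of random satisfiability problems with planted solutions, *SIAM J. Comput.* 47 (2018) 1294–1338.

[13] D. J. Foster and A. Risteski, Sum-of-squares meets square loss: Fast rates for agnostic tensor completion, *Proc. COLT* (2019).

[14] A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* 19 (1999) 175–220.

[15] S. Greco, B. Matarazzo and R. Słowiński, Axiomatic characterization of a general utility function and its particular cases in terms of conjoint measurement and rough-set decision rules, *European J. Oper. Res.* 158 (2004) 271–292.

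[16] J.-T. Hsieh, P. K. Kothari and S. Mohanty, A simple and sharper proof of the hypergraph Moore bound, *Proc. SODA* (2023).

[17] D. H. Krantz, R. D. Luce, P. Suppes and A. Tversky, *Foundations of Measurement*, Vol. I (Academic Press, 1971).

[18] D. Kunisky, A. S. Wein and A. S. Bandeira, Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio, arXiv:1907.11636 (2019).

[19] A. Montanari and N. Sun, Spectral algorithms for tensor completion, *Comm. Pure Appl. Math.* 71 (2018) 2381–2425.

[20] A. Pananjady and R. J. Samworth, Isotonic regression with unknown permutations: Statistics, computation and adaptation, *Ann. Statist.* 50 (2022) 324–350.

[21] A. Schmidhuber and M. B. Hastings, The Kikuchi hierarchy is sharp for $k$XOR, arXiv:2607.29672 (2026).

[22] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012) 389–434.
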